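# HOMEOMORPHISM TYPE OF EFFICIENT SETS IN GENERAL POSITION: SEMISTRICTLY QUASICONCAVE CRITERIA, ONE OF THEM STRICTLY QUASICONCAVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m$ continuous semistrictly quasiconcave criteria, at least one of them strictly quasiconcave, be maximized over an $n$-dimensional compact convex set. Write $E_J$ for the efficient set of the criteria indexed by $J$. We say that the problem is in general position if $E_J\cap E_K=E_{J\cap K}$ whenever $|J\cup K|\le n+1$. We prove that the efficient set of such a problem is homeomorphic to a closed ball of dimension $\min\{m-1,n\}$. For $m\le n+1$ it is a topological simplex whose faces are the sets $E_J$, and general position is also necessary for this. For larger $m$ it is triangulated by some of the sets $E_J$, and its boundary is the face complex of an oriented matroid. Neither differentiability nor concavity is assumed.

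*Mathematics Subject Classification.* 90C29, 90C26, 52C40, 57N45.

*Key words and phrases.* Vector optimization, efficient set, semistrict quasiconcavity, simplicial problem, flat embedding, oriented matroid.

## 1. Introduction

The theory of quasiconcave vector maximization has described the efficient set through properties of increasing strength. Connectedness was studied in [21] and [1]. Contractibility was obtained in [17] when all the criteria are strictly quasiconcave. Huy [12] treated continuous semistrictly quasiconcave criteria on a compact convex set, one of them being strictly quasiconcave. He proved arcwise connectedness by placing the efficient sets of smaller problems inside that of the given one. Benoist [2] proved contractibility under the same assumptions. These properties do not identify the efficient set as a topological space.

The homeomorphism type is known in more special situations. For Euclidean distances to finitely many sites, the efficient set is the convex hull of the sites [16]. Smale [19] stated that it is a simplex for pure exchange economies. For unconstrained minimization of $m$ strongly convex functions whose differential has rank $m-1$ on the efficient set, it is a simplex whose faces solve the subproblems. This was proved in [10] for $C^2$ data and in [11] for $C^1$ data. The homeomorphism there assigns to a weight vector the optimizer of the weighted sum. That map need not be injective for nonsmooth or constrained problems, and it need not be well defined for quasiconcave ones.

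We determine the homeomorphism type under the assumptions of [12] together with one condition, called general position, on the intersections of the efficient sets of subproblems. With $m$ criteria and an $n$-dimensional feasible region, the efficient set is then a ball of dimension $\min\{m-1,n\}$.

For $m\le n+1$, general position is necessary and sufficient for the simplex structure just described (Theorem 4.1). For larger $m$ no such simplex exists, and we show that the efficient set has the face structure of the convex hull in an oriented matroid (Theorem 5.1). When all the criteria are strictly quasiconcave, general position holds exactly when every subproblem has a ball of the expected dimension as its efficient set (Corollary 5.2).

As in [12], we build the efficient set from those of smaller problems. Section 2 contains definitions and quoted results, and Section 3 describes the local topology. Sections 4 and 5 prove the two main theorems. Section 6 exhibits classes of problems in general position.

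## 2. Preliminaries

Let $X\subset\mathbb R^n$, $n\ge1$, be compact and convex. Passing to its affine hull, we assume that $X$ has nonempty interior. Put $I=\{1,\dots,m\}$. For nonempty $J\subset I$ consider

$$(P_J)\qquad \text{Maximize } F_J(x)=(f_i(x))_{i\in J}\quad\text{subject to } x\in X.$$

We write $(P)$ and $F$ when $J=I$. Vector inequalities are componentwise.

**Definition 2.1.** A point $x\in X$ is *efficient* for $(P_J)$ if $z\in X$ and $F_J(z)\ge F_J(x)$ imply $F_J(z)=F_J(x)$. It is *weakly efficient* if no $z\in X$ has $f_i(z)>f_i(x)$ for all $i\in J$. The efficient set is denoted by $E_J$, and $E_\emptyset=\emptyset$. The efficient and weakly efficient sets of $(P)$ are $E(P)$ and $E^w(P)$.

**Definition 2.2.** A function $f$ on $X$ is *quasiconcave* if $f(tx+(1-t)z)\ge\min\{f(x),f(z)\}$ for $x,z\in X$ and $0<t<1$. It is *semistrictly quasiconcave* if, moreover, the inequality is strict when $f(x)\ne f(z)$. It is *strictly quasiconcave* if the inequality is strict when $x\ne z$.

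**Throughout the paper, all $f_i$ are continuous and semistrictly quasiconcave, and $f_1$ is strictly quasiconcave.** The following consequence will be used often.

(2.1) If $z$ is a convex combination of points where $f_i\ge t$, and a point where $f_i>t$ has positive weight, then $f_i(z)>t$.

**Definition 2.3.** Problem $(P)$ is in *general position* if
$$E_J\cap E_K=E_{J\cap K}\quad\text{for all } J,K\subset I \text{ with } |J\cup K|\le n+1.$$

**Example 2.1.** If $f_i(x)=-\|x-a_i\|^2$ with $a_i\in X$, then $E_J=\operatorname{conv}\{a_i:i\in J\}$. General position means that any $n+1$ or fewer of the sites are affinely independent.

A topological ball in $\mathbb R^k$ is *flat* if a homeomorphism of $\mathbb R^k$ carries it onto the unit ball of a linear subspace. A submanifold is *locally flat* if its inclusion is locally homeomorphic to that of a linear subspace, or of a half-subspace at boundary points. PL means piecewise linear.

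**Lemma 2.1.** (Kirby [14]; for $k=3$ see also [7].) *Let $A,A'$ be flat $(k-1)$-balls in $\mathbb R^k$, $k\ge3$. Suppose that $A\cap A'=\partial A\cap\partial A'$ is a $(k-2)$-ball, locally flat in the boundary spheres $\partial A$ and $\partial A'$. Then $A\cup A'$ is a flat $(k-1)$-ball.*

**Lemma 2.2.** (Brown [5], [6].) *A locally flat $(k-1)$-sphere in $\mathbb R^k$, $k\ge2$, bounds a flat $k$-ball.*

For $k=2$, the classical Schoenflies theorem makes local flatness automatic.

**Definition 2.4.** Let $|J|\ge n+1$, and let $\chi$ be an alternating function with values $\pm1$ on ordered $(n+1)$-tuples of distinct elements of $J$. It is a *uniform chirotope* if, for every $(n-1)$-tuple $R$ and any four further distinct elements $a,b,c,d$, the numbers

$$\chi(R,a,b)\chi(R,c,d),\quad -\chi(R,a,c)\chi(R,b,d),\quad \chi(R,a,d)\chi(R,b,c)\tag{2.2}$$

are not all equal. An $n$-set $S\subset J$ is *one-sided in $J$* if, for a fixed ordering of $S$, the value $\chi(S,a)$ is the same for all $a\in J\setminus S$.

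Uniform chirotopes describe the uniform oriented matroids of rank $n+1$ [3, Theorem 3.6.2]. The one-sided sets are the zero sets of the nonnegative cocircuits. Hence the oriented matroid is acyclic exactly when each element is omitted by some one-sided set. In that case the one-sided sets and their subsets form its *face complex*. The sphericity theorem of Folkman–Lawrence and Edmonds–Mandel gives the following.

**Lemma 2.3.** (See [3, Theorem 4.3.5 and Section 9.1].) *The face complex of an acyclic uniform oriented matroid of rank $n+1$ is a PL $(n-1)$-sphere.*

We also use the theorems of Helly and Radon, the nerve theorem, Alexander duality and elementary degree theory. Homology has coefficients in $\mathbb Z/2$. The chains used for winding numbers are integral.

## 3. Binding sets and the local structure of the solution sets

For $x\in X$ put $U_i(x)=\{z\in X:f_i(z)>f_i(x)\}$. These sets are convex and open in $X$. We call $J$ *binding at $x$* if $\bigcap_{i\in J}U_i(x)=\emptyset$, that is, if $x$ is weakly efficient for $(P_J)$. The empty set is not binding. The points at which a given set is binding form a closed set.

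By Helly's theorem, a minimal binding set has at most $n+1$ elements. This reduction and the next lemma are known; see [20] and [18].

**Lemma 3.1.** *If $J$ is a minimal binding set at $x$, then $x\in E_J$.*

*Proof.* Suppose that $F_J(z)\ge F_J(x)$ and $f_j(z)>f_j(x)$ for some $j\in J$. Choose $u\in X$ belonging to all $U_i(x)$, $i\in J\setminus\{j\}$. For small $t>0$, the point $(1-t)z+tu$ belongs to $U_j(x)$ by continuity, and to the other sets by (2.1). This is impossible. □

Consider the following uniqueness property.

**(U)** If $J$ is binding at $x$, $z\in X$ and $F_J(z)\ge F_J(x)$, then $z=x$.

**Lemma 3.2.** *Property* (U) *holds if all $f_i$ are strictly quasiconcave. It also holds if $(P)$ is in general position.*

*Proof.* For the first assertion, consider the midpoint of $x$ and $z$.

For the second, we may take $J$ minimal. By Lemma 3.1, $F_J(z)=F_J(x)$ and $x,z\in E_J$. If $|J\cup\{1\}|\le n+1$, general position gives $x,z\in E_{J\cup\{1\}}$. Then $f_1(x)=f_1(z)$, and the midpoint would dominate both points unless $x=z$.

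In the remaining case $|J|=n+1$. For $k\in J$ choose $u_k\in\bigcap_{i\in J\setminus\{k\}}U_i(x)$. Radon's theorem gives a partition $J=A\sqcup B$ and a point
$$w\in\operatorname{conv}(\{x\}\cup\{u_k:k\in A\})\cap\operatorname{conv}\{u_k:k\in B\}.$$
The second hull lies in $U_i(x)$ for $i\in A$. If $w\ne x$, then (2.1), applied to the first hull, gives $w\in U_i(x)$ for $i\in B$ too. Since $J$ is binding, $w=x$.

Thus $x\in\operatorname{conv}\{u_k:k\in J\}$. The same holds for $z$, because $U_i(z)=U_i(x)$ for $i\in J$. This hull is the union over $i\in J$ of the sets $\operatorname{conv}(\{x\}\cup\{u_k:k\ne i\})$. If $z\ne x$, then (2.1) gives $f_i(z)>f_i(x)$ for some $i\in J$, a contradiction. □

Assume (U) for the rest of this section. Then $x\in E_J$ exactly when $J$ is binding at $x$. So the sets $E_J$ are compact and increase with $J$. Moreover, general position is equivalent to the following condition.

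(3.1) If $S\ne S'$ are minimal binding sets at the same point, then $|S\cup S'|\ge n+2$.

For $y\in\mathbb R^J$ define
$$t_J(y)=\max_{u\in X}\,\min_{i\in J}\,(f_i(u)-y_i).\tag{3.2}$$

**Lemma 3.3.** *The maximum in (3.2) is attained at a unique point $\xi_J(y)$, which depends continuously on $y$. The indices attaining the minimum there form a binding set. The map $h_J=\xi_J\circ F_J$ retracts $X$ onto $E_J$ and satisfies $F_J\circ h_J\ge F_J$.*

*Proof.* Let $x$ be a maximizer, and let $S$ be the set of indices attaining the minimum. A small step toward a point of $\bigcap_{i\in S}U_i(x)$ would increase that minimum. Hence $S$ is binding, and $x\in E_J$. Any maximizer $z$ satisfies $F_S(z)\ge F_S(x)$, so $z=x$. Uniqueness and compactness give continuity.

Finally, $t_J(F_J(z))\ge0$ for all $z\in X$. For $z\in E_J$ equality holds, and $z$ is the maximizer. □

In particular $E_J$ is contractible; compare [17] and [12, Theorem 4.1]. Let $N_J(x)$ be the simplicial complex of the subsets of $J$ that are not binding at $x$. It is the nerve of the sets $U_i(x)$, $i\in J$.

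**Lemma 3.4.** *For $x\in E_J$, the space $E_J\setminus\{x\}$ is homotopy equivalent to $N_J(x)$. Consequently*
$$H_q(E_J,E_J\setminus\{x\})\cong\widetilde H_{q-1}(N_J(x)).$$

*Proof.* Put $V=\bigcup_{i\in J}U_i(x)$. By (U), $V\cap E_J=E_J\setminus\{x\}$. The map $h_J$ sends each convex set $U_i(x)$, $i\in J$, into itself. So the linear homotopy from the identity to $h_J$ is a deformation retraction of $V$ onto $E_J\setminus\{x\}$. Now apply the nerve theorem and the exact sequence of the pair. □

**Lemma 3.5.** *Let $S$ be a minimal binding set at $x$.*

(i) *If $S\subsetneq J$ and $J$ contains no other minimal binding set, then $N_J(x)$ is contractible.*

(ii) *If $K$ is minimal among the sets containing $S$ and another minimal binding set, then $\widetilde H_{|K|-3}(N_K(x))\ne0$.*

*Proof.* In (i), the complex is a cone with apex any element of $J\setminus S$.

For (ii), let $L=\{T\subset K:K\setminus T\text{ is binding}\}$. Its maximal faces are the complements of the minimal binding subsets of $K$. There are at least two of them, and they are nonempty. For every minimal binding $S'\subset K$ other than $S$ we have $S\cup S'=K$. Thus $K\setminus S$ is disjoint from every other maximal face, and $L$ is disconnected. Combinatorial Alexander duality [4] gives $\widetilde H_{|K|-3}(N_K(x))\cong\widetilde H^0(L)\ne0$. □

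## 4. Subproblems with at most $n+1$ criteria

Let $Q_J=\mathbb R^J/\mathbb R(1,\dots,1)$, a Euclidean space of dimension $|J|-1$. Assume (U). Adding $s$ to all coordinates of $y$ lowers $t_J(y)$ by $s$ and leaves $\xi_J(y)$ unchanged. Hence $\xi_J$ is defined on $Q_J$, and it is a left inverse of
$$G_J:E_J\to Q_J,\qquad G_J(x)=[F_J(x)].$$
So $G_J$ is a homeomorphism onto its image $D_J$; compare [12, Lemma 3.2].

Part (ii) of the next lemma replaces the smoothness assumptions of [10] and [11].

**Lemma 4.1.** *Assume* (U), *and let $|J|\ge2$.*

(i) *If $x\in E_J$ belongs to no $E_{J\setminus\{j\}}$, $j\in J$, then $G_J(x)$ is interior to $D_J$.*

(ii) *For $j\in J$ and $K=J\setminus\{j\}$, there is a homeomorphism $Q_J\to Q_K\times\mathbb R$ carrying $G_J(E_K)$ onto $D_K\times\{0\}$.*

*Proof.* (i) For $y$ near $F_J(x)$, the point $\xi_J(y)$ belongs to none of the closed sets $E_{J\setminus\{j\}}$. By Lemma 3.3, all indices attain the minimum in (3.2). Therefore $[y]=G_J(\xi_J(y))$.

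(ii) Consider
$$[y]\longmapsto\bigl([y_K],\ y_j+t_K(y_K)-f_j(\xi_K(y_K))\bigr).$$
The right side does not depend on the representative $y$. If representatives are normalized by $\sum_{i\in K}y_i=0$, the map just adds a continuous function of $y_K$ to $y_j$. It is therefore a homeomorphism. For $y=F_J(x)$ with $x\in E_K$, we have $t_K(y_K)=0$ and $\xi_K(y_K)=x$. The image is then $(G_K(x),0)$. □

Let $\Delta_J$ be the face with vertex set $J$ of the standard simplex in $\mathbb R^m$. Let $\Delta^{(n)}$ be the union of the faces with at most $n+1$ vertices.

**Theorem 4.1.** *Under the standing assumptions, $(P)$ is in general position if and only if there is a continuous map $\Phi:\Delta^{(n)}\to X$ that maps $\Delta_J$ homeomorphically onto $E_J$ whenever $1\le|J|\le n+1$.*

*In particular, for $m\le n+1$, general position is equivalent to the existence of a homeomorphism $\Delta_I\to E(P)$ carrying each $\Delta_J$ onto $E_J$.*

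*Proof.* If $\Phi$ exists, its injectivity on $\Delta_{J\cup K}$ gives general position.

Conversely, assume general position, so that (U) holds. We construct $\Phi$ on $\Delta_J$ by induction on $k=|J|-1\le n$. At the same time we prove that $D_J$ is a flat $k$-ball in $Q_J$. For $k=0$, the set $E_J$ is a point.

Let $k\ge1$. The map $\Phi$ is already defined on $\partial\Delta_J$, and it is injective there. Indeed, a common value on two proper faces $\Delta_K,\Delta_L$ lies in $E_K\cap E_L=\Phi(\Delta_{K\cap L})$, and $\Phi$ is injective on each face. Thus
$$\Gamma=G_J(\Phi(\partial\Delta_J))$$
is a $(k-1)$-sphere contained in $D_J$. By Lemma 4.1(i), $D_J\setminus\Gamma$ is open in $Q_J$.

If $k=1$, the compact connected set $D_J$ must be the segment between the two points of $\Gamma$. Let $k\ge2$. The set $D_J\setminus\Gamma$ is bounded, and it is open and closed in $Q_J\setminus\Gamma$. It is nonempty because $D_J$ is contractible. Hence it is the bounded component of $Q_J\setminus\Gamma$.

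We claim that $\Gamma$ is locally flat. Only $k\ge3$ needs proof. The sphere is the union of the $k+1$ balls
$$A_j=G_J(E_{J\setminus\{j\}}),\qquad j\in J.$$
Each is flat, by Lemma 4.1(ii) and the induction hypothesis.

For $1\le l\le k-1$, a union of $l$ facets of $\Delta_J$ is a PL $(k-1)$-ball. It meets any further facet in $l$ of the $k$ facets of that facet. This intersection is a PL $(k-2)$-ball in the boundary of both balls, and is locally flat in both boundaries. These properties pass to the images under the embedding $G_J\circ\Phi$. Repeated use of Lemma 2.1 shows that any union of $k$ of the balls $A_j$ is flat.

Each point of $\Gamma$ is missed by some $A_j$. It therefore has a neighborhood in $\Gamma$ contained in the union of the other $k$ balls. This proves the claim.

By Lemma 2.2, $D_J$ is a flat ball with boundary $\Gamma$. For every $k\ge1$ we can now extend the homeomorphism $\partial\Delta_J\to\Gamma$ radially to a homeomorphism $\Delta_J\to D_J$. Composing with $G_J^{-1}$ completes the induction. □

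## 5. An arbitrary number of criteria

In this section $(P)$ is in general position, $m\ge n+1$, and $\Phi$ is given by Theorem 4.1. The two final corollaries state their own hypotheses. In the lemmas we assume $n\ge2$. The letter $J$ denotes any subset of $I$ with $|J|\ge n+1$. Interiors and boundaries of subsets of $X$ are taken in $\mathbb R^n$.

For $1\le|S|\le n+1$, let $C_S$ be the image under $\Phi$ of the relative interior of $\Delta_S$. It consists of the points at which $S$ is a minimal binding set. If $|S|=n+1$, invariance of domain gives $C_S=\operatorname{int}E_S$.

By Helly's theorem, $E_J$ is the union of the $n$-balls $E_K$ with $K\subset J$ and $|K|=n+1$. In particular, $E_J$ is the closure of its interior.

**Lemma 5.1.** *Let $S\subset J$, $|S|\le n$ and $x\in C_S$. If $S$ is the only minimal binding subset of $J$ at $x$, then $x\in\partial E_J$. Otherwise $x\in\operatorname{int}E_K$ for some $K$ with $S\subset K\subset J$ and $|K|=n+2$.*

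*Proof.* In the first case the local homology of $E_J$ at $x$ vanishes, by Lemmas 3.4 and 3.5(i). So $x$ is not interior.

In the second case choose $K\subset J$ as in Lemma 3.5(ii). By (3.1), $|K|\ge n+2$. For $i\in K$ put
$$\Omega_i=\Bigl\{\frac{z-x}{\|z-x\|}:z\in U_i(x)\cap\operatorname{int}X\Bigr\}.$$
These are traces on the unit sphere of open convex cones omitting the origin. Their nonempty intersections are therefore contractible.

Their nerve is $N_K(x)$. Indeed, a nonempty intersection of sets $U_i(x)$ meets $\operatorname{int}X$. Conversely, $v\in\Omega_i$ implies $x+sv\in U_i(x)$ for all small $s>0$, by (2.1).

Thus the open subset $\bigcup_i\Omega_i$ of the $(n-1)$-sphere has nonzero reduced homology in degree $|K|-3\ge n-1$. It must be the whole sphere, and $|K|=n+2$.

Put $V=\bigcup_{i\in K}U_i(x)$. The sets of unit vectors $\{v:x+sv\in V\cap\operatorname{int}X\}$ are open, increase as $s\downarrow0$, and cover the sphere. By compactness, some ball $B\subset X$ centered at $x$ has $\partial B\subset V$. On $\partial B$, the map $h_K$ is homotopic to the inclusion within $V$, which omits $x$. It has winding number one about $x$, so $h_K(B)\subset E_K$ contains a neighborhood of $x$. □

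**Lemma 5.2.** *There is a simplicial complex $\Sigma_J$ with vertices in $J$ that $\Phi$ maps homeomorphically onto $\partial E_J$. Its maximal faces, called facets, have $n$ elements. Every $(n-1)$-subset of a facet lies in a second facet.*

*Proof.* Let $S\subset J$ and $1\le|S|\le n$. The set $C_S\cap\partial E_J$ is closed in $C_S$. By Lemma 5.1, it is obtained from $C_S$ by removing the closed sets $E_K$ with $K\subset J$ and $S\not\subset K$. So it is also open in $C_S$. Since $C_S$ is connected, it lies in $\partial E_J$ or misses it.

Let $\Sigma_J$ consist of the sets $S\subset J$ with $C_S\subset\partial E_J$, together with the empty set. The corresponding cells cover $\partial E_J$, and they are disjoint by Lemma 5.1. As $\partial E_J$ is closed, $\Sigma_J$ is a complex. This proves the first assertion.

Every ball centered on $\partial E_J$ contains interior and exterior points of $E_J$, and so is separated by $\partial E_J$. A closed set of dimension at most $n-2$ cannot separate a ball. Hence every face lies in a face with $n$ elements.

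Let $S$ be a facet. Deleting $C_S$ from $\partial E_J$ joins an interior and an exterior component of the complement, and creates no new component. By Alexander duality, the deletion lowers the dimension of $H_{n-1}$. So $S$ occurs in a mod 2 cycle of $\Sigma_J$, which gives the last assertion. □

For distinct $i_0,\dots,i_n$, orient the simplex with these vertices by their order. Put $\chi(i_0,\dots,i_n)=1$ or $-1$ according as $\Phi$ preserves or reverses its orientation. This function is alternating. It does not depend on the choice of $\Phi$, since a homeomorphism of a simplex preserving every face preserves orientation.

For $|K|=n+1$, let $[K]$ denote $\Delta_K$ with the orientation for which $\chi=1$. The common face $S$ cancels in $\partial([S\cup\{a\}]+[S\cup\{b\}])$ exactly when $\chi(S,a)=-\chi(S,b)$.

Call a point *regular* if it lies outside the closed nowhere dense set $\bigcup_{|S|\le n}E_S$. Let $\mathcal K$ be a nonempty family of $(n+1)$-sets and put $c=\sum_{K\in\mathcal K}[K]$. We shall use two facts.

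(5.1) The winding number of $\Phi(\partial c)$ about a regular point $z$ is the number of $K\in\mathcal K$ with $z\in E_K$.

(5.2) If a nonempty set $S$ is contained in all members of $\mathcal K$ and in no face occurring in $\partial c$, then $\bigcup_{K\in\mathcal K}E_K$ is a neighborhood of every $x\in C_S$.

The first holds for a single simplex and is additive. For the second, $x$ avoids the images of the faces of $\partial c$, because $\Phi$ is injective on each $\Delta_K$. The winding number is thus constant near $x$. By (5.1) it is positive, since $x$ is a limit of regular points of any $E_K$, $K\in\mathcal K$. So the union, which is closed, contains all regular points near $x$ and hence a neighborhood of $x$.

**Lemma 5.3.** *The facets of $\Sigma_J$ are exactly the one-sided sets in $J$.*

*Proof.* If $\chi(S,a)=-\chi(S,b)$ for some $a,b\in J\setminus S$, then (5.2) gives $C_S\subset\operatorname{int}E_J$. Thus facets are one-sided. The converse is clear for $|J|=n+1$.

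Let $|J|=n+2$. Order $J$ and put $\varepsilon_a=(-1)^p\chi(J\setminus\{a\})$, where $p$ is the position of $a$. By alternation, $J\setminus\{a,b\}$ is one-sided exactly when $\varepsilon_a\ne\varepsilon_b$.

Take a facet $J\setminus\{a,b\}$, and let $a'\ne a$ satisfy $\varepsilon_{a'}=\varepsilon_a$. The set $J\setminus\{a,a',b\}$ lies in a second facet. This must be $J\setminus\{a',b\}$, since $J\setminus\{a,a'\}$ is not one-sided. We can replace $b$ in the same way. Hence all one-sided sets are facets.

For arbitrary $J$, suppose that a one-sided set $S$ is not a facet. Lemma 5.1 gives $K$ with $S\subset K\subset J$, $|K|=n+2$ and $S\notin\Sigma_K$. But $S$ is one-sided in $K$, contrary to the case just settled. □

**Lemma 5.4.** *The function $\chi$ is an acyclic uniform chirotope on $J$, with face complex $\Sigma_J$.*

*Proof.* Fix $R,a,b,c,d$ as in Definition 2.4. Form a tournament on $\{a,b,c,d\}$ by drawing $p\to q$ when $\chi(R,p,q)=1$. Exactly 16 of the 64 tournaments make the numbers (2.2) equal. Substitution shows that these are the 16 consisting of a directed triangle and a source or sink (compare [15]).

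Suppose that this occurs, with $d$ the source or sink, and put $K=R\cup\{a,b,c,d\}$. Then $R\cup\{d\}$ is the only one-sided set in $K$ containing $R$. This contradicts Lemmas 5.2 and 5.3. So $\chi$ is a chirotope.

By Lemma 5.2, every element of $J$ is omitted by some facet. The remaining assertions follow from Lemma 5.3. □

**Theorem 5.1.** *Under the standing assumptions, let $(P)$ be in general position and let $|J|\ge n+1$. Then $E_J$ is homeomorphic to a closed $n$-ball. More precisely:*

(i) *$\Phi$ maps the face complex $\Sigma_J$ of an acyclic uniform oriented matroid of rank $n+1$ on $J$ homeomorphically onto $\partial E_J$.*

(ii) *For any $j\in J$, let $T$ be the complex whose maximal faces are the sets $S\cup\{j\}$, where $S$ is a facet of $\Sigma_J$ omitting $j$. Then $T$ is a PL $n$-ball, and $\Phi$ maps it homeomorphically onto $E_J$.*

*Proof.* If $n=1$, the maximizers of the criteria are distinct points of a line. The set $E_J$ is the segment spanned by those indexed by $J$, and both assertions are immediate. Let $n\ge2$. Part (i) follows from Lemmas 5.2 and 5.4.

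By Lemma 2.3, $\Sigma_J$ is a PL sphere. If $j$ is not one of its vertices, $T$ is the cone over it. Otherwise $T$ is the cone over the complement of the open star of $j$, and this complement is a PL ball by Newman's theorem. In both cases $T$ is a PL ball with boundary $\Sigma_J$.

An interior $(n-1)$-simplex of $T$ has the form $R\cup\{j\}$, where $R\cup\{a\}$ and $R\cup\{b\}$ are facets of $\Sigma_J$ omitting $j$. As these facets are one-sided,
$$\chi(R,a,j)=\chi(R,a,b)=-\chi(R,b,a)=-\chi(R,b,j).$$
Let $c$ be the sum of $[K]$ over the maximal faces of $T$. The displayed identity shows that all interior faces cancel in $\partial c$. Thus $\partial c$ is a fundamental cycle of $\Sigma_J$.

By the Jordan–Brouwer theorem, $\operatorname{int}E_J$ is the bounded complementary component of the sphere $\partial E_J$. The winding number of $\Phi(\partial c)$ is $\pm1$ there. By (5.1), each regular point of $E_J$ lies in $E_K$ for exactly one maximal face $K$ of $T$. Regular points are dense in $E_J$, so $\Phi$ maps $T$ onto $E_J$.

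It remains to show that the cells $C_S$, $S\in T$, are disjoint. We know this for the faces of $\Sigma_J$. Let $S\in T\setminus\Sigma_J$ and $x\in C_S$. By (5.2), the images of the maximal faces containing $S$ cover a neighborhood of $x$. In particular, $x\notin\partial E_J$.

Suppose that also $x\in C_{S'}$ with $S'\in T\setminus\Sigma_J$. A regular point near $x$ lies in $E_K\cap E_{K'}$ for maximal faces $K\supset S$ and $K'\supset S'$. Hence $K=K'$, and injectivity on $\Delta_K$ gives $S=S'$.

Thus $\Phi$ is a continuous bijection of the compact ball $T$ onto $E_J$. □

**Corollary 5.1.** *Under the standing assumptions, let $(P)$ be in general position, with any number $m$ of criteria. Then $E(P)=E^w(P)$. This set and the frontier $F(E(P))$ are homeomorphic to a closed ball of dimension $\min\{m-1,n\}$.*

*Proof.* By (U), the two solution sets agree and $F$ is injective on them. Apply Theorem 4.1 or Theorem 5.1. □

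**Corollary 5.2.** *Suppose that all $f_i$ are continuous and strictly quasiconcave. The following are equivalent:*

(i) *$(P)$ is in general position.*

(ii) *For every nonempty $K\subset I$, the set $E_K$ is a topological ball of dimension $\min\{|K|-1,n\}$.*

(iii) *For $1\le|K|\le n+1$, the set $E_K$ is a topological $(|K|-1)$-manifold, possibly with boundary.*

*Proof.* Only (iii)⇒(i) remains. Property (U) holds by Lemma 3.2. If (3.1) fails, Lemmas 3.4 and 3.5(ii) give a set $K$ with $|K|\le n+1$ such that $E_K$ has nonzero local homology in degree $|K|-2$. This contradicts (iii). □

Hamada [9] earlier derived the face structure from the assumption that the efficient sets of all subproblems are simplices embedded by their criteria. That is close to (ii)⇒(i) for $m\le n+1$.

General position is not necessary for the single set $E(P)$ to be a ball, as Example 2.1 shows when some sites are affinely dependent.

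## 6. Problems in general position

We first recover and extend the rank condition of [10] and [11]. A differentiable function $f$ is *pseudoconcave* if $f(z)>f(x)$ implies $\langle\nabla f(x),z-x\rangle>0$.

**Proposition 6.1.** *Let all $f_i$ be differentiable, pseudoconcave and strictly quasiconcave, and let $E(P)\subset\operatorname{int}X$. Suppose that the differential of $F_J$ has rank $|J|-1$ on $E_J$ whenever $1\le|J|\le n+1$. Then $(P)$ is in general position.*

*Proof.* By Gordan's alternative, $J$ is binding at an interior point $x$ exactly when $0\in\operatorname{conv}\{\nabla f_i(x):i\in J\}$. Let $x\in E_J\cap E_K$ and $|J\cup K|\le n+1$. The gradients indexed by $J\cup K$ have only one linear dependence up to scale. Its support lies in both $J$ and $K$, so $x\in E_{J\cap K}$. □

The oriented matroid in Theorem 5.1 need not come from a configuration of points.

**Example 6.1.** Take the $m=2N+1$ sites $a_i=(i,i^3)$, $-N\le i\le N$, inside a large disc $X$. No four are collinear, and three are collinear exactly when their indices sum to zero. For large $m$ there are at least $\kappa m^2$ such triples, where $\kappa>0$ is a constant. Assign an arbitrary sign $\sigma$ to each.

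In polar coordinates $(r,\vartheta)$ about $a_i$, put
$$f_i=-r^2(1+\varepsilon\varphi_i(\vartheta)),$$
with $\varphi_i$ smooth and $\pi$-periodic. In the direction of each collinear triple containing $a_i$, require $\varphi_i=0$ and $\varphi_i'=2\tau_i$. Here $\tau_i$ is $\sigma$, $0$ or $-\sigma$ according as $a_i$ is the first, middle or last site of that triple.

For small $\varepsilon>0$ the functions are strongly concave with Lipschitz gradients $g_i$. Efficient points maximize weighted sums, so $E_J$ lies within $O(\varepsilon)$ of the convex hull of its sites. The rank condition is clear for singletons, pairs and noncollinear triples.

For a collinear triple, use positively oriented orthonormal coordinates $(s,z)$ in which the sites are $(s_a,0),(s_b,0),(s_c,0)$, with $s_a<s_b<s_c$. On its efficient set,
$$-\tfrac12g_i=(s-s_i,\ z+\varepsilon\tau_i(s-s_i))+O(\varepsilon^2),$$
and hence
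$$\det(g_b-g_a,g_c-g_a)=-4\varepsilon\sigma\bigl[(s_b-s_a)(s_c-s)+(s_c-s_b)(s-s_a)\bigr]+O(\varepsilon^2).$$
The bracket is positive near $[s_a,s_c]$. So the rank is two, and Proposition 6.1 applies.

Since multipliers are unique, the map from weights $\lambda$ to maximizers is a face-preserving homeomorphism onto $E_{\{a,b,c\}}$. At interior weights its derivative is $\dot\lambda\mapsto-H^{-1}\sum\dot\lambda_ig_i$, where the Hessian $H$ of the weighted sum is negative definite. Thus $\chi(a,b,c)=-\sigma$.

We obtain at least $2^{\kappa m^2}$ chirotopes. Only $2^{O(m\log m)}$ come from planar point sets [8].

Finally, general position is typical when there are enough variables. Let $\mathcal Q$ be the space of $m$-tuples of continuous strictly quasiconcave functions on $X$ with $E(P)\subset\operatorname{int}X$, equipped with the uniform norm.

**Theorem 6.1.** *If $n\ge\max\{m,2m-3\}$, the problems in general position form a dense $G_\delta$ subset of the Baire space $\mathcal Q$. For each of them, $E(P)$ is a topological simplex with faces $E_J$.*

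*Proof.* The point $h_J(z)$ is a unique maximizer, so it is jointly continuous in $z$ and the strictly quasiconcave tuple $F$. Hence $E_J=h_J(X)$ varies continuously in the Hausdorff metric. Strict quasiconcavity is a $G_\delta$ condition in $C(X)$, and $E(P)\subset\operatorname{int}X$ is relatively open. So $\mathcal Q$ is a Baire space.

The condition that $E_J\cap E_K$ lie in the open $1/k$-neighborhood of $E_{J\cap K}$ is open. Thus general position is a $G_\delta$ condition.

For density we approximate by concavifiable functions, in the spirit of [13]. Fix a criterion $f$ and $\varepsilon>0$. Let $L_k$, $k\ge0$, be the nonempty sets among $\{f\ge\min f+k\varepsilon\}$. The function
$$g=-\sum_kM^{-k}\operatorname{dist}(\cdot,L_k)$$
is concave on $\mathbb R^n$ for $M>1$.

Suppose that $f(x)\ge f(z)+2\varepsilon$, and let $k$ be the largest index with $x\in L_k$. By uniform continuity, $\operatorname{dist}(z,L_k)\ge\eta$ for some $\eta>0$ independent of $x,z$. Thus $g(z)\le-M^{-k}\eta$, while $g(x)\ge-\operatorname{diam}X\sum_{l>k}M^{-l}$. For large $M$ and some $\delta>0$, it follows that on $X$
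$$f(x)\ge f(z)+2\varepsilon\ \Longrightarrow\ g(x)>g(z)+\delta.\tag{6.1}$$

By compactness, (6.1) survives small uniform changes of $g$ on $X$. We may therefore take the functions $g_1,\dots,g_m$ so obtained to be smooth and strongly concave on $\mathbb R^n$.

By [10] (see also [11, Theorem 3]), when $n\ge m$ and $n>2m-4$, almost every linear perturbation of such a tuple has a simplex as its unconstrained efficient set, with the efficient sets of the subproblems as faces. Make a small perturbation of this kind.

For each criterion put $\theta_0(s)=\max\{f(x):x\in X,\ g(x)\le s\}$, for $s\ge\min_Xg$. Average $\theta_0$ over $[s,s+\delta]$ and add a small positive multiple of $s$. By (6.1), this gives a continuous strictly increasing $\theta$ with $|\theta\circ g-f|<3\varepsilon$ on $X$.

For small $\varepsilon$, the tuple $(\theta_i\circ g_i)$ belongs to $\mathcal Q$. It has the same efficient sets on $X$ as $(g_i)$. The maximizers over $X$ of weighted sums of the $g_i$ are efficient, hence interior, hence global. So these efficient sets coincide with the unconstrained ones, and the tuple is in general position. The last assertion follows from Theorem 4.1. □
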